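\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\tth}{\widetilde{\theta}}
\newcommand{\bth}{\bar{\theta}}
\newcommand{\inlaw}{\overset{\mathcal{L}}{\underset{n\rightarrow\infty}{\longrightarrow}}}

\begin{document}

\title{\textbf{A least squares proof of the chi-squared limit of empirical
phi-divergence test statistics}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The aim of this paper is to give a short and self-contained proof of the
theorem of Balakrishnan, Mart\'{\i}n and Pardo that empirical phi-divergence
test statistics are asymptotically chi-squared under a simple null hypothesis.
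When each empirical likelihood weight is replaced by its deviance residual,
minus twice the log-likelihood ratio becomes exactly a sum of squares, and the
estimating equations remain linear up to a negligible error. The optimal
weights are then found by comparison with one least squares residual vector.
The proof uses no Lagrange multipliers, no likelihood equations and no earlier
asymptotic result on empirical likelihood. It needs only second moments and
first derivatives of the estimating functions. Finally, the same argument is
applied to a composite null hypothesis.
\end{abstract}

\section{Introduction\label{sec1}}

Empirical likelihood, which goes back to Owen (1988, 1990), judges a parameter
value by how much the sample has to be reweighted in order to agree with it.
Balakrishnan, Mart\'{\i}n and Pardo (2014) proposed to test a hypothesis through
the $\phi$-divergence between the weights fitted with and without it. Their main
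result, Theorem 3 of that paper, is the chi-squared limit of this statistic under
a simple null hypothesis. Our purpose is to prove it by a simpler route.

Let $X,X_1,\dots,X_n$ be i.i.d. random vectors, and let $g(x,\theta)\in\R^r$ be
a vector of estimating functions for $\theta\in\Theta\subset\R^p$, $r\ge p$. Thus
$m(\theta)=E[g(X,\theta)]$ vanishes at the true parameter value. We write $\bar
g_n(\theta)$ for the corresponding sample mean. In terms of the weights
$w_i=np_i$, where $p_i$ is the mass given to $X_i$, the empirical log-likelihood
ratio is
\begin{equation}
\ell_n(\theta)=\sup\Big\{\sum_{i=1}^n\log w_i:\ w_i>0,\ \sum_{i=1}^n w_i=n,\
\sum_{i=1}^n w_i\,g(X_i,\theta)=0\Big\}, \label{ell}
\end{equation}
with $\sup\emptyset=-\infty$. By compactness and strict concavity, a finite
supremum is attained at a unique vector $w(\theta)$. The estimator $\hth$
maximizes $\ell_n$, and the hypotheses of interest are
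\begin{equation}
H_0:\theta=\theta_0\quad\text{vs.}\quad H_1:\theta\neq\theta_0. \label{H}
\end{equation}

The usual analysis starts from the Lagrange formula
$w_i(\theta)=\{1+t(\theta)^Tg(X_i,\theta)\}^{-1}$. Qin and Lawless (1994) expand
the multiplier $t(\theta)$ uniformly on the ball $\|\theta-\theta_0\|\le
n^{-1/3}$ and show that the maximum over this ball is not on its boundary. They
then linearize and solve the $p+r$ likelihood equations for $(\hth,t(\hth))$.
Balakrishnan et al. (2014) quote this theory and add a Taylor expansion of the
divergence. Such an expansion in the two multipliers is written out, for a
related estimator, in Felipe et al. (2015). Other treatments of $\hth$ include the
saddle point analysis of Newey and Smith (2004) and the uniform local quadratic
expansion of Peng and Schick (2018). Pearson-type contrasts of fitted weights
had been studied by Ramalho and Smith (2005).

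Closest in method to this paper are Duchi, Glynn and Namkoong (2021) and
Namkoong (2026), who work with the weights instead of the multiplier and
approximate the cost of reweighting by a quadratic. They obtain in this way the
limits of optimal values. Here we need the optimal weights themselves, at an
estimated parameter. We obtain them from a change of variables that makes the
cost exactly quadratic. A single comparison then gives the existence, the
consistency and the rate of $\hth$, together with the expansion of both weight
vectors.

The separate ingredients are classical. The new variables are the Poisson
deviance residuals (McCullagh and Nelder, 1989), and the removal of the
constraint on the total mass is the multinomial--Poisson transformation (Baker,
1994). Least squares weights are familiar from Euclidean likelihood (Owen, 1991)
and from Back and Brown (1993), and they also appear in the proof of Namkoong
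(2026). Locating an optimizer by comparing it with the solution of a linearized
problem is a standard device; see Pakes and Pollard (1989). What we contribute is
their combination, through Lemma \ref{L1}, into the proof of Lemma \ref{L3}.

Section \ref{sec2} recalls the test statistics and presents the change of
variables. The theorem is proved in Section \ref{sec3}. Section \ref{sec4} deals
with a composite null hypothesis, and Section \ref{sec5} contains some closing
comments.

\section{Empirical phi-divergence test statistics and deviance
residuals\label{sec2}}

Let $\Phi$ be the class of convex functions $\phi$ on $(0,\infty)$ with
$\phi(1)=\phi'(1)=0$ and $\phi''(1)>0$. For $\phi\in\Phi$, the statistic of
Balakrishnan et al. (2014) for testing (\ref{H}) is
\begin{equation}
S_n^\phi(\hth,\theta_0)=\frac{2}{\phi''(1)}\sum_{i=1}^n w_i(\theta_0)\,
\phi\bigg(\frac{w_i(\hth)}{w_i(\theta_0)}\bigg). \label{S}
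\end{equation}

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the Frobenius norm
of a matrix, and $\one=(1,\dots,1)^T\in\R^n$. The symbols $o_p(1)$ and $O_p(1)$
refer to this norm, \emph{also when the dimension grows with $n$}. Random objects
need only be defined on events whose probability tends to one.

The deviance residual of a weight $w>0$ is
\[
s(w)=\operatorname{sign}(w-1)\sqrt{2(w-1-\log w)}.
\]
The function $s$ is an increasing homeomorphism of $(0,\infty)$ onto $\R$. We
apply it to vectors coordinate by coordinate.

\begin{lemma}
\label{L1}Let $w\in(0,\infty)^n$.
\begin{enumerate}
\item[a)] If $\sum_i w_i\,g(X_i,\theta)=0$, then $-2\ell_n(\theta)\le\|s(w)\|^2$,
with equality for $w=w(\theta)$.
\item[b)] $\sum_i|w_i-1-s(w_i)|\le\frac12\|s(w)\|^2$.
\item[c)] Let $w$ and $v\in\R^n$ be random, with $v=O_p(1)$ and
$\max_i|v_i|=o_p(1)$. Then $w-\one=v+o_p(1)$ if and only if $s(w)=v+o_p(1)$.
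\end{enumerate}
\end{lemma}

\begin{proof}
a) Let $a$ be the mean of the $w_i$. Then $w/a$ is feasible in (\ref{ell}), and
\[
\|s(w)\|^2=-2\sum_i\log(w_i/a)+2n(a-1-\log a).
\]
The last term is non-negative, and it vanishes when $a=1$.

b) Integrating $(\log y)/y\le(y-1)/y\le y-1$ from $1$ to $x$ and taking signed
square roots, we get
\begin{equation}
\log x\le s(x)\le x-1,\qquad x>0. \label{sand}
\end{equation}
The two bounds differ by exactly $s(x)^2/2$.

c) Either relation implies $\max_i|w_i-1|=o_p(1)$. By (\ref{sand}),
$s(x)/(x-1)\to1$ as $x\to1$. So the coordinates of $w-\one$ and $s(w)$ agree up
to factors that tend to one uniformly, in probability. Since one of these two
vectors is $O_p(1)$, their difference is $o_p(1)$.
\end{proof}

\section{Asymptotic null distribution\label{sec3}}

Put $G_x(\theta)=\partial g(x,\theta)/\partial\theta^T$,
$S_{11}=E[g(X,\theta_0)g(X,\theta_0)^T]$ and $S_{12}=E[G_X(\theta_0)]$. In this
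section $H_0$ holds, and the regularity conditions are the following:
\begin{enumerate}
\item[i)] $S_{11}$ is positive definite and $S_{12}$ has rank $p$.
\item[ii)] For $\theta$ in a neighbourhood of $\theta_0$, $\|g(x,\theta)\|\le
b(x)$, where $E[b(X)^2]<\infty$.
\item[iii)] For $\theta$ in a neighbourhood of $\theta_0$, $G_x(\theta)$ is
continuous in $\theta$ and has an integrable envelope.
\end{enumerate}
They are implied by conditions i)--iv) of Balakrishnan et al. (2014), which also
require a third moment in ii) and dominated second derivatives.

Since these conditions are local, we must say where $\ell_n$ is maximized (see
Remark \ref{R2}). Let $K$ be any compact neighbourhood of $\theta_0$ on which
$g(x,\cdot)$ is continuous, the bound in ii) holds, and $m$ has no zero other
than $\theta_0$. Every sufficiently small closed ball around $\theta_0$ will do,
because $m(\theta)=S_{12}(\theta-\theta_0)+o(\|\theta-\theta_0\|)$ by iii) and
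dominated convergence. We take $\hth$ to be any measurable maximizer of $\ell_n$
over a compact set $\Theta_n$ such that, for large $n$,
\[
\{\theta:\|\theta-\theta_0\|\le n^{-1/3}\}\subset\Theta_n\subset K.
\]
The smallest choice gives the estimator in Lemma 1 of Qin and Lawless (1994), on
which the original theorem rests. Any consistent global maximizer is covered as
well, since with probability tending to one it is a maximizer over $K$.

Replacing $g$ by $S_{11}^{-1/2}g$ does not change (\ref{ell}). So we assume
$S_{11}=I_r$, and write $G$ for the resulting matrix $S_{12}$. Let $A(\theta)$ be
the $n\times r$ matrix with rows $n^{-1/2}g(X_i,\theta)^T$, so that the last
constraint in (\ref{ell}) reads $A(\theta)^Tw=0$. Put
\[
A=A(\theta_0),\qquad Z=A^T\one=\sqrt n\,\bar g_n(\theta_0),\qquad
\varepsilon_n=n^{-1/2}\max_i b(X_i).
\]

Besides the central limit theorem, we use the uniform law of large numbers
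(Ferguson, 1996, Chapter 16): if $f(x,\theta)$ is continuous in $\theta$ on a
compact set and has an integrable envelope, then $n^{-1}\sum_if(X_i,\theta)$
converges almost surely, uniformly on that set, to the continuous function
$E[f(X,\theta)]$. The next lemma collects their routine consequences.

\begin{lemma}
\label{L2}We have $Z\inlaw\mathcal N(0,I_r)$, $A^TA=I_r+o_p(1)$,
$\sup_K\|A(\theta)\|=O_p(1)$ and $\varepsilon_n=o_p(1)$. For any random
$\theta_n=\theta_0+o_p(1)$,
\begin{equation}
A(\theta_n)=A+o_p(1),\qquad
A(\theta_n)^T\one=Z+(G+o_p(1))\sqrt n(\theta_n-\theta_0). \label{lin}
\end{equation}
\end{lemma}

\begin{proof}
The first three claims follow from the central limit theorem, the law of large
numbers and $\|A(\theta)\|^2\le n^{-1}\sum_ib(X_i)^2$. For $\eta>0$,
\[
\Pr(\varepsilon_n>\eta)\le\eta^{-2}E\big[b(X)^2I(b(X)>\eta\sqrt n)\big]\to0.
\]
For (\ref{lin}), apply the uniform law to $\|g(x,\theta)-g(x,\theta_0)\|^2$ and
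to $G_x(\theta)$, and integrate the derivative of $\bar g_n$ along the segment
from $\theta_0$ to $\theta_n$.
\end{proof}

We now find the weights. To treat $\theta_0$ and $\hth$ at once, let $L$ be a
linear subspace of $\R^p$; the two cases needed are $L=\{0\}$ and $L=\R^p$.

\begin{lemma}
\label{L3}Let $Q$ be the orthogonal projection of $\R^r$ onto $(GL)^\perp$. With
probability tending to one, $\ell_n$ attains a finite maximum on
$\Theta_n\cap(\theta_0+L)$. Any maximizer $\bth$ satisfies
\begin{equation}
w(\bth)=\one-AQZ+o_p(1). \label{w}
\end{equation}
\end{lemma}

\begin{proof}
Put $v=-AQZ$. By Lemma \ref{L2}, $\|v\|^2=\|QZ\|^2+o_p(1)$ and
$\max_i|v_i|\le\varepsilon_n\|Z\|=o_p(1)$, so Lemma \ref{L1}c) applies to $v$.

\smallskip
\emph{Step 1: a competitor.} Choose $d\in L$ with $Z+Gd=QZ$. As $G$ is injective,
$d=O_p(1)$. Let $\theta'=\theta_0+d/\sqrt n$ and $B=A(\theta')$, so that
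$B=A+o_p(1)$ and $B^T\one=QZ+o_p(1)$ by (\ref{lin}). The residual of the least
squares regression of $\one$ on $B$,
\[
w'=\one-B(B^TB)^{-1}B^T\one=\one+v+o_p(1),
\]
satisfies $B^Tw'=0$. With probability tending to one, $\theta'\in\Theta_n$ and
$w'$ is positive, so that $\ell_n(\theta')>-\infty$. A maximizer $\bth$ then
exists, because $\prod_iw_i$ is continuous on the compact set of feasible pairs
$(\theta,w)$ with zero weights allowed. Write $w=w(\bth)$ and $u=s(w)$. By Lemma
\ref{L1}a) and c),
\begin{equation}
\|u\|^2=-2\ell_n(\bth)\le-2\ell_n(\theta')\le\|s(w')\|^2=\|v\|^2+o_p(1).
\label{upper}
\end{equation}
In particular, $u=O_p(1)$.

\smallskip
\emph{Step 2: the constraint.} The rows of $A(\bth)$ have norm at most
$\varepsilon_n$. Hence Lemma \ref{L1}b) gives
$\|A(\bth)^T(w-\one-u)\|\le\varepsilon_n\|u\|^2/2=o_p(1)$, and the constraint
$A(\bth)^Tw=0$ becomes
\[
\sqrt n\,\bar g_n(\bth)=A(\bth)^T\one=-A(\bth)^Tu+o_p(1).
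\]
The right side is $O_p(1)$, so $m(\bth)=o_p(1)$ by the uniform law. Since
$\theta_0$ is the only zero of the continuous function $m$ on $K$, it follows
that $\bth=\theta_0+o_p(1)$. With $\bar d=\sqrt n(\bth-\theta_0)$, (\ref{lin})
now yields
\begin{equation}
Z+(G+o_p(1))\bar d=-A^Tu+o_p(1). \label{con}
\end{equation}
As $G$ is injective, $\bar d=O_p(1)$. As $\bar d\in L$, $QG\bar d=0$. Taking the
inner product of (\ref{con}) with $QZ$, we therefore obtain
\begin{equation}
v^Tu=\|QZ\|^2+o_p(1)=\|v\|^2+o_p(1). \label{inner}
\end{equation}

\smallskip
\emph{Step 3: expanding a square.} By (\ref{upper}) and (\ref{inner}),
\[
\|u-v\|^2=\|u\|^2-2v^Tu+\|v\|^2\le o_p(1).
\]
Thus $s(w)=v+o_p(1)$, and Lemma \ref{L1}c) gives (\ref{w}).
\end{proof}

We can now prove Theorem 3 of Balakrishnan et al. (2014).

\begin{theorem}
\label{T1}If $H_0$ and conditions i)--iii) hold, then for every $\phi\in\Phi$,
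\[
S_n^\phi(\hth,\theta_0)\inlaw\chi_p^2.
\]
\end{theorem}

\begin{proof}
Let $P$ be the orthogonal projection onto the range of $G$; it has rank $p$. Lemma
\ref{L3}, with $L=\{0\}$ and with $L=\R^p$, gives
\[
w(\theta_0)=\one-AZ+o_p(1),\qquad w(\hth)=\one-A(I_r-P)Z+o_p(1).
\]
In particular, all these weights are within $\varepsilon_n\|Z\|+o_p(1)=o_p(1)$ of
one. Since $\phi(x)=\frac12\phi''(1)(x-1)^2(1+o(1))$ as $x\to1$, (\ref{S})
becomes
\[
S_n^\phi(\hth,\theta_0)=(1+o_p(1))\,\|w(\hth)-w(\theta_0)\|^2
=\|APZ\|^2+o_p(1)=\|PZ\|^2+o_p(1).
\]
The result follows because $Z$ is asymptotically standard normal.
\end{proof}

\begin{remark}
\label{R1}The companion statements of Balakrishnan et al. (2014) come from the
same formulas. For $L=\R^p$, substituting $u=v+o_p(1)$ in (\ref{con}) gives
$G\sqrt n(\hth-\theta_0)=-PZ+o_p(1)$. Put $V=(G^TG)^{-1}$, which is
$(S_{12}^TS_{11}^{-1}S_{12})^{-1}$ in the original scale. Then
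\[
\sqrt n(\hth-\theta_0)\inlaw\mathcal N(0,V),\qquad
S_n^\phi(\hth,\theta_0)=n(\hth-\theta_0)^TV^{-1}(\hth-\theta_0)+o_p(1).
\]
Next, their statistic $T_n^\phi$ is the difference of the scaled divergences
between $\one$ and the two weight vectors. The expansion of $\phi$ shows that it
equals
\[
\|w(\theta_0)-\one\|^2-\|w(\hth)-\one\|^2+o_p(1)=\|PZ\|^2+o_p(1).
\]
This includes the empirical likelihood ratio statistic. Finally, all the
unscaled divergences are $O_p(1/n)$. So the $(h,\phi)$-divergence statistics, in
which $h(x)=h'(0)x+o(x)$ with $h'(0)>0$, also have the $\chi_p^2$ limit.
\end{remark}

\begin{remark}
\label{R2}Some restriction on the set over which $\ell_n$ is maximized is
necessary, also under the original conditions i)--iv). Let $X=(Y_1,Y_2)^T$ be
standard normal, $g(X,\theta)=(1-\theta)(Y_1-\theta,Y_2)^T$ and $\theta_0=0$.
These conditions hold with $p=1$, but the global maximizer is $\theta=1$, where
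$w(1)=\one$. For it, the statistic equals $\|Z\|^2+o_p(1)$ and tends to
$\chi^2_2$. Conditions for the consistency of the global maximizer are given by
Liang and Chen (2023).
\end{remark}

\section{Testing for a composite null hypothesis\label{sec4}}

Consider now $H_0:c(\theta)=0$, where $c:\R^p\to\R^q$ is continuously
differentiable and its Jacobian $C$ at the true value $\theta_0$ has rank $q$.
Let $\tth$ maximize $\ell_n$ over $\Theta_n\cap\{c=0\}$, and define
$S_n^\phi(\hth,\tth)$ by (\ref{S}) with $\tth$ in place of $\theta_0$. For $r=p$,
the following result is Theorem 13 of Balakrishnan et al. (2014), who derive it
from the expansions of Qin and Lawless (1995).

\begin{theorem}
If $c(\theta_0)=0$ and conditions i)--iii) hold, then for every $r\ge p$ and
$\phi\in\Phi$,
\[
S_n^\phi(\hth,\tth)\inlaw\chi_q^2.
\]
\end{theorem}

\begin{proof}
Take $L=\ker C$. The proof of Lemma \ref{L3} applies to $\bth=\tth$ with two
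changes. In Step 1, use the implicit function theorem to choose $\theta'$ with
$c(\theta')=0$ and $\sqrt n(\theta'-\theta_0)=d+o_p(1)$. In Step 2, once $\bar
d=O_p(1)$ is known, we have $0=\sqrt n\,c(\tth)=C\bar d+o_p(1)$. So $\bar d$ is
within $o_p(1)$ of $L$ and $QG\bar d=o_p(1)$, which suffices for (\ref{inner}).

Thus (\ref{w}) holds for $\tth$. If $P_0$ is the orthogonal projection onto $GL$,
then
\[
w(\hth)-w(\tth)=A(P-P_0)Z+o_p(1).
\]
As in Theorem \ref{T1}, the statistic equals $\|(P-P_0)Z\|^2+o_p(1)$, and $P-P_0$
is an orthogonal projection of rank $p-(p-q)=q$.
\end{proof}

\section{Concluding remarks\label{sec5}}

We have derived the null distribution of the empirical $\phi$-divergence test
statistics from two facts about the vector $u$ of deviance residuals of the
fitted weights. Up to $o_p(1)$, optimality makes $u$ no longer than the least
squares vector $v$, and the estimating equations make $v^Tu$ equal to $\|v\|^2$.
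Hence the two vectors coincide asymptotically.

The proof is short because parts a) and b) of Lemma \ref{L1} hold for all
positive weights. We do not have to know beforehand that the optimal weights are
near one, that $\hth$ is near $\theta_0$, or that it is an interior point, and
$\ell_n$ is never differentiated. The asymptotic normality of $\hth$, from which
the original proof starts, appears here as a by-product.

\end{document}
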